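# Online Learning with Primary and Secondary Losses by Counting Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Shao (2020) showed that a learner can compete with the best of $K$ experts on a primary loss while keeping a secondary loss close to a linear threshold. Under their bounded variance assumption, both regrets are $O(\sqrt{T^{1+\alpha}\log K})$. Their proof quotes the guarantees of an algorithm that rarely switches experts. We give a short proof that quotes nothing. The learner follows the first entry of a random list of experts, and entries are removed at a rate set by their losses. The number of times the first entry is removed controls both regrets, and symmetry bounds its expectation. The same argument yields their guarantees for both oracles that deactivate experts, and for the first oracle it removes a term linear in $K$.

## 1 Introduction

In prediction with expert advice, a learner follows one of $K$ experts in each of $T$ rounds and is compared with the best of them. Its decisions often matter to a second party. A lender, for instance, may count all wrong decisions (the primary loss), while borrowers count only wrong refusals (the secondary loss). Blum and Shao (2020) asked for small regret on the primary loss together with a secondary loss not far above a threshold $cT$.

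Their main theorem (their Theorem 4) achieves $O(\sqrt{T^{1+\alpha}\log K})$ on both counts, provided that staying with one expert never exceeds the threshold rate by more than $O(T^\alpha)$ in total. The proof reduces the problem to learning with few switches and then cites a solution. The difficulty lies in the cited result, which leads to our question:

> *Can a single elementary count bound both the regret and the number of switches?*

It can, and the count rests on one fact: among $n$ i.i.d. lifetimes, the last is strictly the longest with probability at most $1/n$.

### 1.1 Contributions

**A simpler proof in the "good" scenario.** Section 4.2 proves the main theorem under either of its two assumptions, with an explicit constant. It can be read directly after Section 2. One random variable $M$ does all the work. By construction, $M$ bounds the number of switches, and $\mathbb E M$ is at least the learning rate times the learner's loss. Symmetry then bounds $\mathbb E M$ from above in one line. The proof needs no induction or telescoping, and it never computes the distribution of the selected expert.

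**Consequences in the "bad" scenario.** Section 5 derives the guarantees for both oracles (Theorems 6 and 8 of Blum and Shao). For the first oracle, the additive term $KT^\alpha$ disappears. For the second, we need neither their $K^2$ weights nor a separate regret analysis.

**Short proofs of the accompanying lower bounds.** Sections 3 and 4.1 streamline their proofs that some assumption is necessary and that the rate in $T$ is tight under the weaker assumption (their Theorems 1 and 3). Both constructions are variants of theirs.

### 1.2 Related work

The closest work is Shrinking Dartboard (SD) of Geulen et al. (2010). Our learner is SD, and both the algorithm and its picture in terms of darts are theirs. The usual analysis has three parts: an induction showing that SD has the marginals of exponential weights, the potential argument of Littlestone and Warmuth (1994) for those marginals, and a bound on the switching probability. This route is still in use (Cesa-Bianchi et al., 2026, Lemma 11). We reach the same classical inequality, but one symmetry argument replaces the first two parts.

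Another line of work perturbs the leader. With exponential perturbations drawn once (Kalai and Vempala, 2005), the proof combines the be-the-leader inequality, a conditional estimate of the chance that the leader changes, and the expected maximum of $K$ perturbations. Follow the Lazy Leader (FLL), from the same paper, adds a coupling between rounds. Devroye et al. (2013) use random-walk perturbations and bound regret by the number of switches, which then requires binomial estimates. Altschuler and Talwar (2018) obtain high-probability bounds. None of these tools is needed below.

Our ingredients are old. Taking the first acceptable entry of a shared random list is correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). The probability $1/n$ is the basic fact about records (Rényi, 1962). A similar harmonic sum appears in randomized marking (Fiat et al., 1991) and in the folklore mistake bound when one expert is perfect. Our contribution is to obtain the regret bound for arbitrary losses from this count. We are not aware of an earlier proof along these lines.

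## 2 Model

The experts are $\mathcal H=\{1,\dots,K\}$, with $K\ge2$. In round $t\in[T]$, the learner selects an expert $A_t$ from an active set $\mathcal H_t$ and then sees the primary and secondary losses $\ell^{(1)}_t,\ell^{(2)}_t\in[0,1]^K$. Until Section 5, $\mathcal H_t=\mathcal H$. We write

$$L^{(i)}_h=\sum_{t=1}^T\ell^{(i)}_{t,h},\qquad L^{(i)}_{\mathcal A}=\mathbb E\sum_{t=1}^T\ell^{(i)}_{t,A_t},$$

where the expectation is over the learner's randomness. A *run* is a maximal interval on which $A_t$ is constant. If the learner switches $S$ times, there are $S+1$ runs.

### 2.1 Regret notions

With $x_+=\max(x,0)$, define

$$\mathrm{Reg}^{(1)}=\Big(L^{(1)}_{\mathcal A}-\min_h L^{(1)}_h\Big)_+,\qquad \mathrm{Reg}^{(2)}_c=\Big(L^{(2)}_{\mathcal A}-cT\Big)_+,$$

$$\mathrm{SleepReg}^{(1)}(h)=\Big(\mathbb E\sum_{t:\,h\in\mathcal H_t}\big(\ell^{(1)}_{t,A_t}-\ell^{(1)}_{t,h}\big)\Big)_+.$$

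Blum and Shao truncate at $1$ rather than $0$, which changes each quantity by at most $1$.

### 2.2 Assumptions

Fix $c,\delta,\alpha\in[0,1]$. The *excess* of expert $h$ on an interval $I$ is $\sum_{t\in I}(\ell^{(2)}_{t,h}-c)$. The following assumptions are those of Blum and Shao, and the first is always in force.

**Assumption 1.** The primary losses are fixed before play begins.

**Assumption 2.** Every expert has excess at most $\delta T^\alpha$ on every interval.

**Assumption 2′.** On every run, the selected expert has excess at most $\delta T^\alpha$. The secondary losses may depend on the learner's past selections.

Assumption 2 implies Assumption 2′. The scenario is called "good" when either holds. Throughout, we write

$$R=\sqrt{T^{1+\alpha}\ln K}.$$

## 3 Impossibility without bounded variance

Bounding only the total secondary loss of each expert is not enough.

**Theorem 1** (Blum and Shao, Theorem 1). *There is a random adversary against which every learner has $\mathbb E\max(\mathrm{Reg}^{(1)},\mathrm{Reg}^{(2)}_c)=\Omega(T)$, where $c=\max_hL^{(2)}_h/T$.*

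*Proof.* Use two phases of $n=\lfloor T/2\rfloor$ rounds, with zero losses in any leftover round. A fair coin chooses a world, and the (primary, secondary) losses are as follows.

| | Phase 1 | Phase 2, world I | Phase 2, world II |
|---|---|---|---|
| Expert 1 | $(0,1)$ | $(1,0)$ | $(0,0)$ |
| Other experts | $(1/2,0)$ | $(0,1)$ | $(0,0)$ |

In both worlds $cT=n$. Let $x$ be the expected number of rounds spent on expert 1 in phase 1. Let $y$ be the expected number spent on the other experts in phase 2 of world I.

In world II, $\mathrm{Reg}^{(1)}\ge(n-x)/2$. In world I, $\mathrm{Reg}^{(1)}\ge n-x/2-y$ and $\mathrm{Reg}^{(2)}_c\ge x+y-n$. These three bounds sum to $n/2$, so one is at least $n/6$. Its world has probability $1/2$. ∎

## 4 Results in the "good" scenario

We first give the lower bound under Assumption 2′. We then prove the main theorem, which matches it in $T$.

### 4.1 Lower bound

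Let $\gamma=\min(\delta,1-c)$. We assume $\gamma>0$, since otherwise $\mathrm{Reg}^{(2)}_c=0$ for every learner.

**Theorem 2** (Blum and Shao, Theorem 3). *There is a random adversary satisfying Assumption 2′ against which every learner has $\mathbb E\max(\mathrm{Reg}^{(1)},\mathrm{Reg}^{(2)}_c)\ge\gamma T^{(1+\alpha)/2}/14$.*

*Proof.* As in the original proof, which draws on Altschuler and Talwar (2018), we toss coins once per epoch. Take $m=\lfloor T/B\rfloor$ epochs of length $B=\lfloor T^\alpha\rfloor$, and give all experts losses $(0,c)$ in the leftover rounds. In each epoch, a fair coin decides whether expert 1 has primary loss $0$ and the others $1$, or the reverse.

Every secondary loss is $c$, with one exception. After the first round of an epoch, experts other than the learner's opening choice in that epoch cost $c+\gamma$. A run pays this surcharge only in the epoch where it begins, so Assumption 2′ holds.

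Keeping every opening choice would give expected primary loss $mB/2$. Each round spent on another expert saves at most $1$ and pays $\gamma$. The best expert has loss $B(m-|X|)/2$, where $X$ is a sum of $m$ independent signs. Hence

$$\mathbb E\big[\mathrm{Reg}^{(1)}+\mathrm{Reg}^{(2)}_c/\gamma\big]\ \ge\ \tfrac B2\,\mathbb E|X|\ \ge\ \tfrac B2\sqrt{m/3}.$$

The last step is Hölder's inequality with $\mathbb EX^2=m$ and $\mathbb EX^4\le3m^2$. The left side is at most $2/\gamma$ times the expected maximum. Finally, $B\ge T^\alpha/2$ and $mB\ge T/2$ give $B\sqrt m\ge T^{(1+\alpha)/2}/2$. ∎

### 4.2 Algorithm

The learner uses a single loss sequence $\ell_1,\dots,\ell_T\in[0,1]^K$.

> **Algorithm 1** (rate $0<\eta\le1/2$).
> Start with an infinite list of darts numbered $1,2,\dots$, each labeled with an independent uniformly random expert. In round $t$:
> 1. Call the first remaining dart the *leader*, and select its label.
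> 2. After seeing $\ell_t$, remove each dart independently, with probability $1-(1-\eta)^{\ell_{t,h}}$ if its label is $h$.

**Lemma 1.** *On any fixed loss sequence, Algorithm 1 satisfies $\mathbb ES\le\eta T$ and, for every expert $h$,*

$$L_{\mathcal A}-L_h\le\frac{\ln K}{\eta}+\eta T.$$

*Proof.* The darts, with their labels and removal times, are i.i.d. Each survives all $T$ rounds with the same probability $q$, and

$$q\ge(1-\eta)^{L_h}/K.\tag{1}$$

In particular, a leader exists in every round almost surely. Let $M$ be the number of darts that are removed while leading. Then $S\le M$.

*Count by rounds.* Given the past, the leader is removed in round $t$ with probability $1-(1-\eta)^{\ell_{t,A_t}}$. This is at most $\eta$ and, by concavity, at least $\eta\,\ell_{t,A_t}$. So

$$\eta L_{\mathcal A}\le\mathbb EM\le\eta T.\tag{2}$$

*Count by darts.* Dart $n$ is removed while leading exactly when darts $1,\dots,n$ are all removed and dart $n$ is strictly the last of them to go. All $n$ are removed with probability $(1-q)^n$, and by symmetry each is equally likely to be strictly last. So

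$$\mathbb EM\le\sum_{n\ge1}\frac{(1-q)^n}{n}=\ln\frac1q.\tag{3}$$

Since $-\ln(1-\eta)\le\eta+\eta^2$, the three displays give $\eta L_{\mathcal A}\le\ln K+(\eta+\eta^2)L_h$. Divide by $\eta$ and use $L_h\le T$. ∎

Blum and Shao state their theorem for a wrapper $\mathcal A_{\rm SL}(\mathcal L)$. It cuts time into $E=T^{1-\alpha}$ epochs of length $T^\alpha$, both taken to be integers. It runs a learner $\mathcal L$ on the epoch averages of the primary losses and holds each selection for an epoch. Part (a) below gives their bound without epochs, and part (b) gives their formulation.

**Theorem 3** (main theorem; Blum and Shao, Theorem 4). *Suppose that Assumption 2 or 2′ holds.*

*(a) Algorithm 1, run on the primary losses with $\eta=\min\{1/2,\sqrt{\ln K/T^{1+\alpha}}\}$, satisfies*

$$\max\big(\mathrm{Reg}^{(1)},\mathrm{Reg}^{(2)}_c\big)\le3\sqrt{T^{1+\alpha}\ln K}.$$

*(b) If $\mathcal L$ has regret at most $r$ and at most $s$ expected switches in $E$ rounds, then $\mathcal A_{\rm SL}(\mathcal L)$ has $\mathrm{Reg}^{(1)}\le T^\alpha r$ and $\mathrm{Reg}^{(2)}_c\le\delta T^\alpha(s+1)$. Both are at most $3R$ when $\mathcal L$ is Algorithm 1 with $\eta=\min\{1/2,\sqrt{\ln K/E}\}$.*

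*Proof.* On every outcome, each of the $S+1$ runs has excess at most $\delta T^\alpha$. So for any learner, even against adaptive secondary losses,

$$\mathrm{Reg}^{(2)}_c\le\delta T^\alpha(\mathbb ES+1).\tag{4}$$

(a) If $\eta=1/2$, then $T\le2R$ and the claim is trivial. Otherwise $\ln K/\eta=R$ and $\eta T=R/T^\alpha$. Lemma 1 and (4) give $\mathrm{Reg}^{(1)}\le2R$ and $\mathrm{Reg}^{(2)}_c\le R+T^\alpha\le3R$.

(b) The wrapper multiplies all cumulative primary losses by $T^\alpha$ and preserves the number of switches. With (4), this proves the first claim. For the second, $\eta=1/2$ again implies $T\le2R$. Otherwise Lemma 1 allows $r=2\sqrt{E\ln K}$ and $s=\sqrt{E\ln K}$, and $T^\alpha\sqrt{E\ln K}=R$. ∎

This completes the proof of the main theorem. We add two remarks that it does not use.

**Algorithm 1 is SD.** Suppose that dart $n$ is removed while leading in round $t$. This event and all selections so far depend only on darts $1,\dots,n$, so the later darts are still i.i.d. The next leader therefore has label $h$ with probability proportional to $(1-\eta)^{\sum_{\tau\le t}\ell_{\tau,h}}$. Thus the learner keeps its expert with probability $(1-\eta)^{\ell_{t,A_t}}$ and otherwise redraws from exponential weights. This is SD, and it takes $O(K)$ time per round without storing the list. Blum and Shao also name FLL as a choice of $\mathcal L$. Part (b) applies to it as to any learner, but we neither use nor reprove FLL's own guarantee.

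**A switching bound cannot be avoided.** Take $\alpha=c=0$ and $\delta=1$, and let $\ell^{(2)}_{t,h}=\mathbf 1[h\ne A_{t-1}]$ with $A_0=0$. Assumption 2′ holds, and $\mathrm{Reg}^{(2)}_c=\mathbb ES+1$. Hence any proof of the main theorem also proves that regret and expected switches can both be $O(\sqrt{T\log K})$.

## 5 Results in the "bad" scenario

We now drop Assumptions 2 and 2′. Fixed times $1=t_0<\dots<t_N$ cut the horizon into $N+1$ periods, and an oracle activates all experts at the start of each. It deactivates an expert after round $t$ if the expert's excess exceeds $\delta T^\alpha$ on some interval of the current period ending at $t$. In each period, some expert is assumed to remain active throughout. Let $T_h$ be the number of rounds in which $h$ is active.

Here we take the secondary losses, and hence the active sets, to be fixed in advance. The proofs of Blum and Shao need this too, since they apply analyses for fixed losses to losses that depend on the active sets.

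Consider an interval within one period on which $h$ is active. Separating its last round shows that

$$\text{the excess of $h$ on the interval is at most }\delta T^\alpha+1\le2T^\alpha.\tag{5}$$

### 5.1 The first oracle: permanent deactivation

Let $N=0$. We modify Algorithm 1 by also removing a dart whenever its label is deactivated. To adapt to $T_h$, we use the standard doubling trick. Block $j\ge0$ has length $m_j=2^j\lceil4T^\alpha\ln K\rceil$, with the last block cut off at $T$. It uses a fresh list, labeled uniformly from the currently active experts, and the rate $\eta_j=\sqrt{\ln K/(T^\alpha m_j)}\le1/2$.

**Theorem 4.** *This learner has $\mathrm{SleepReg}^{(1)}(h)=O(\sqrt{T_hT^\alpha\ln K})$ for all $h$, and $\mathrm{Reg}^{(2)}_c=O(R)$.*

*Proof.* Let $R_j=\sqrt{m_jT^\alpha\ln K}$, so that $R_j\ge2T^\alpha\ln K$. Suppose $h$ is active at the start of block $j$. Stop the block after its last round in which $h$ is active, and ignore the deactivations following that round. The darts are still i.i.d., and none labeled $h$ is removed by the oracle. So (1), (3) and the first inequality of (2) hold for the stopped block. They bound its regret to $h$ by $\ln K/\eta_j+\eta_jm_j\le2R_j$.

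Applying (1) and (3) to an expert that is never deactivated bounds the expected number of switches inside the block by $\ln K+2\eta_jm_j$. By (5), the learner's expected excess in the block is at most $2T^\alpha(1+\ln K+2\eta_jm_j)\le7R_j$.

If $u\ge m_0$, every block meeting the first $u$ rounds has $m_j\le2u$. The corresponding $R_j$ then sum to $O(\sqrt{uT^\alpha\ln K})$. If $u<m_0$, the trivial bound $u\le2\sqrt{uT^\alpha\ln K}$ suffices. Take $u=T_h$ for the first claim and $u=T$ for the second. ∎

Theorem 6 of Blum and Shao has an additional $KT^\alpha$ in the second bound. Removing it is consistent with their $\Omega(KT^\alpha)$ lower bound, which concerns $K=O(\log T)$. In that range $KT^\alpha=o(R)$ for fixed $\alpha<1$.

### 5.2 The second oracle: reactivation at fixed times

Let $N\ge1$. The learner now follows the first remaining dart whose label is active. We use the known device of charging a sleeping expert the learner's own loss (Freund et al., 1997; Chernov and Vovk, 2009). Let $a_t=\mathbb E\,\ell^{(1)}_{t,A_t}$, and set

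$$\tilde\ell_{t,h}=\begin{cases}\ell^{(1)}_{t,h}&\text{if }h\in\mathcal H_t,\\ a_t&\text{otherwise.}\end{cases}$$

These losses are deterministic, and $\tilde\ell_t$ can be computed at the end of round $t$. Darts are removed exactly as in Algorithm 1 run on $\tilde\ell$, with the rate of Theorem 3(a).

**Theorem 5.** *This learner has $\mathrm{SleepReg}^{(1)}(h)\le2R$ for all $h$, and $\mathrm{Reg}^{(2)}_c\le2R+2(N+1)KT^\alpha$.*

*Proof.* As before, we may assume $\eta<1/2$. In each round the labels of the remaining darts are i.i.d. So $A_t$ is distributed as the leader's label conditioned on being active. The leader's expected loss under $\tilde\ell_t$ is therefore $a_t$, whether its label is active or not. Lemma 1 gives

$$\sum_{t:\,h\in\mathcal H_t}\big(a_t-\ell^{(1)}_{t,h}\big)=\sum_{t=1}^T\big(a_t-\tilde\ell_{t,h}\big)\le2R.$$

Each period splits into at most $K$ intervals with a constant active set. Split these further whenever the followed dart is removed, which happens at most $\eta T=R/T^\alpha$ times in expectation. The selected expert is constant on each piece, so (5) gives the second bound. ∎

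These bounds imply Theorem 8 of Blum and Shao.

## 6 Discussion

All the upper bounds above come from counting removed leaders in two ways. Counting by rounds ties their number to the learner's loss and switches, while counting by darts ties it to the loss of any one expert. The second count uses only that the darts are i.i.d., which is why the first oracle can remove darts at no extra cost.

Blum and Shao also ask for the optimal rate under Assumption 2, and for sleeping regret that scales with $T_h$ under the second oracle. We have not addressed either question.

## Broader Impact

This note simplifies the analysis of existing methods for respecting a second party's objective. Shorter proofs may make those guarantees easier to teach and to verify.
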